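# Witnessed Buckets: Euclidean k-NN Search with Nearly Additive Query Time for Every Approximation Factor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-dependent hashing finds one $c$-approximate Euclidean near neighbor among $n$ points in time about $n^\rho$ and space about $n^{1+\rho}$, where $\rho=1/(2c^2-1)$. The standard bound for reporting $k$ neighbors is larger by a factor $k^{1-\rho}$, because the same points are retrieved from many buckets. We show that this factor is unnecessary. For every fixed $c>1$ and $\varepsilon>0$, and every radius $r$, each dataset in $\mathbb R^d$ has a randomized index of size $O(n^{1+\rho+\varepsilon}+d\log n)$ with query time $O(d\log n+n^\varepsilon(n^\rho+k))$, where $k$ is the number of points reported. For each fixed query, with high probability, it reports every point within distance $r$ and none beyond $cr$. The result covers the whole data-dependent space–time trade-off and every $\ell_p$ with $1\le p\le2$. It also yields $c$-approximate $k$-NN search for all $k$ at once, with an overhead logarithmic in a prescribed range of distances. No assumption is made on the density of the data. We bound space and query time, but not preprocessing time.

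## 1. INTRODUCTION

Retrieval, classification and recommendation systems usually need a list of neighbors for each query. The strongest guarantees for high-dimensional search concern a single neighbor. Locality sensitive hashing (LSH) [14] and its data-dependent successors [5, 3] may stop at the first acceptable point, and their analysis relies on this. When the search has to continue, a point close to the query can be retrieved from almost every table.

Gao, Jagadish, Ooi and Wang [13] asked how much more $k$-nearest neighbor ($k$-NN) search has to cost than radius search. Their Selective Hashing stores each point in one index, chosen by the local density. Under a Poisson model with continuity assumptions on the data and the queries, it is within a constant factor of an LSH search at a slightly enlarged radius. That search still pays for repeated retrievals. A stronger form of their question therefore remains: on arbitrary data, do $k$ neighbors cost only as much as one neighbor, plus the time to write them down?

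With space $n^{1+\rho}$, Ahle, Aumüller and Pagh [1] report $k$ points in time $O(k(n/k)^\rho)$, and they identify $n^\rho+k$ as the natural target. The difference is polynomial. For $c=3/2$ the data-dependent exponent is $\rho=2/7$. At $k=n^{2/7}$, the bound $k(n/k)^\rho$ is $n^{24/49}$ even with this exponent, while the target is $O(n^{2/7})$.

We reach the target up to a factor $n^\varepsilon$ with *witnessed buckets*. Buckets with similar contents are merged through pointers chosen from the data, and each entry carries a few other data points as witnesses. A query reads a bucket only while it finds witnesses that can be charged for the work. We prove that whenever hashing cannot continue at the optimal rate, such witnesses exist.

Our contributions are the following.

- We obtain radius reporting with space $n^{1+\rho_u+\varepsilon}$ and time $n^\varepsilon(n^{\rho_q}+k)$, apart from $O(d\log n)$ terms. This holds for every fixed $c>1$, every $p\in[1,2]$, and every pair $(\rho_q,\rho_u)$ on the single-neighbor trade-off of Andoni, Laarhoven, Razenshteyn and Waingarten [3] (Theorem 3). That trade-off is optimal in their list-of-points model of hashing.
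- We obtain one index that lists neighbors incrementally, the $j$th being within $c$ times the $j$th smallest distance. It also returns the exact $k$-NN, with the additive term replaced by the number of points within $c$ times the $k$-NN distance. Both results assume a prescribed range of distances and pay a factor logarithmic in that range (Theorem 4).

The guarantees hold with high probability for each fixed query. The construction is an existence proof with very large constants.

## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $B(q,r)$ for the set of data points within distance $r$ of $q$. We use the real RAM, with sine, cosine and rounding for the embedding in Section 5. A word holds one real coordinate or an $O(\log n)$-bit integer. Reporting a point means reporting its identifier.

**DEFINITION 1 (Feasible Exponents).** *Numbers $\rho_q,\rho_u\ge0$ are feasible for $(c,p)$ if*
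$$c^p\sqrt{\rho_q}+(c^p-1)\sqrt{\rho_u}\ \ge\ \sqrt{2c^p-1}.$$

This is the trade-off of [3]. Its balanced point is $\rho_q=\rho_u=1/(2c^p-1)$. Increasing both exponents by any positive amount makes them feasible for a slightly smaller $c$.

**DEFINITION 2 (Bounded Instance).** *Fix $b\ge1$. A bounded instance consists of $n$ data points, with repetitions allowed, and at most $n^b$ possible queries. All lie in the Euclidean ball of radius $b$ about the origin of $\mathbb R^d$, where $d\le b\ln n$. A data point $x$ and a query $q$ form a near pair if $|x-q|\le1$.*

We use two published facts.

**LEMMA 1 (Reverse Hypercontractivity [10]).** *Let $z,z''$ be independent standard Gaussian vectors, let $0<\beta<1$, and put $z'=(1-\beta)z+\sqrt{2\beta-\beta^2}\,z''$. If two sets $G,G'$ each have Gaussian measure $\mu$, then $\Pr[z\in G,\ z'\in G']\ge\mu^{2/\beta}$.*

**LEMMA 2 (Correlated Sampling [17, 15]).** *For a finite set, there is a random map $\Gamma$ from distributions to elements such that $\Gamma(\nu)$ has law $\nu$ and $\Pr[\Gamma(\nu)\ne\Gamma(\nu')]\le2\,d_{TV}(\nu,\nu')$ for all $\nu,\nu'$.*

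## 3. WITNESSED BUCKET FRAMEWORK

We build many partial indices and consult all of them for each query. Each is responsible for a small share of the near pairs.

**DEFINITION 3 (Partial Index).** *A partial index with slack $\varepsilon_0$ is a deterministic structure of at most $n^{1+\rho_u+\varepsilon_0}$ words. On every query it outputs only points within distance $c$. At any moment when it has output $j$ distinct points, it has spent time at most $n^{\varepsilon_0}(n^{\rho_q}+j)$. It serves $(x,q)$ if it outputs $x$ on query $q$.*

**THEOREM 1 (Serving a Distribution).** *Fix $b\ge1$, $\varepsilon_0>0$, $c>1$ and $c_0\in(\frac{1+c}2,c)$. Let $\rho_q,\rho_u>0$ be feasible for $(c_0,2)$. For all sufficiently large $n$, every bounded instance and every distribution $\pi$ on its near pairs admit a partial index with slack $\varepsilon_0$ that serves $\pi$-mass at least $n^{-\varepsilon_0}$.*

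> **Algorithm 1: INDEX**
> 1. Let $\pi$ be uniform on the near pairs not yet served.
> 2. Add a partial index given by Theorem 1.
> 3. Repeat until every near pair is served.

**THEOREM 2 (Bounded Instances).** *Fix $b\ge1$, $c>1$, $\varepsilon>0$ and exponents feasible for $(c,2)$. Every bounded instance has a deterministic index of size $O(n^{1+\rho_u+\varepsilon})$ that reports a set between $B(q,1)$ and $B(q,c)$ for each of its queries $q$. While $j$ points have been reported, the time spent is $O(n^\varepsilon(n^{\rho_q}+j))$.*

PROOF. Increase both exponents by $\varepsilon/4$, so that Theorem 1 applies with some $c_0$, and take $\varepsilon_0=\varepsilon/4$. There are at most $n^{b+1}$ near pairs, so Algorithm 1 stops after $O(n^{\varepsilon_0}\log n)$ rounds. Run the partial indices in turn and suppress repeated outputs. □

The idea behind Theorem 1 is as follows. Draw $(P,Q)$ from $\pi$, and address its bucket by several noisy observations $aP+Q+Z$. With a positive weight $a$, the query must try many values of the observation. This filters distant points at the optimal rate, but retrieves close points repeatedly. With $a=0$, the query has essentially one value to try. The two choices need the same storage, because a data point can subtract $aP$.

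If typical members of the bucket are at distance at least $c_0$ from $Q$, another observation makes progress. Otherwise we exchange the observations, one at a time, for observations of weight zero. If the bucket stays close to $Q$ throughout, the repetitions disappear. If its members pass through the annulus between distances $1$ and $c$, we can charge the work to them, since such points are retrieved only about once.

The difficulty is that the bucket might jump over the annulus. We show that, once enough merging pointers have been added, a jump produces a random walk that crosses the annulus in small steps. The points on this walk are the witnesses.

## 4. ALGORITHM AND ANALYSIS

We prove Theorem 1 by contradiction. Fix a sequence of counterexamples with $n\to\infty$. Then:

$$\text{Along no subsequence do partial indices with slack }\varepsilon_0\text{ serve mass }n^{-o(1)}.\tag{$*$}$$

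An event depending on $n$ is *large* if its probability is $n^{-o(1)}$. It is *negligible* if its probability is eventually at most $n^{-\lambda}$ for some fixed $\lambda>0$. An event that is not negligible is large along a subsequence. A negligible event remains negligible after conditioning on a large event. If a large event is split into polylogarithmically many parts, one part is large.

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $b,c,c_0,\rho_q,\rho_u$. Choose a constant $\tau>0$ sufficiently small in terms of these and $\varepsilon_0$, and set
$$h=\lceil\tau^{-2}\rceil,\qquad L=2^h,\qquad \delta=\tau^3/L,\qquad K=\lceil1/(\tau\delta)\rceil,\qquad \eta=\tau^4 .$$
With $\alpha=1-c_0^{-2}$, feasibility reads
$$\sqrt{\rho_q}+\alpha\sqrt{\rho_u}\ge\sqrt{1-\alpha^2}.\tag{1}$$

### 4.1 Bucket Description

#### 4.1.1 Observations

Let $Z$ be a centered Gaussian vector in $\mathbb R^d$ with independent coordinates of variance $\sigma^2=1/(2\delta\ln n)$. By *volume* we mean Lebesgue measure divided by $(2\pi e\sigma^2)^{d/2}$, or a product of such measures. The density of $Z$ with respect to volume is $\psi(z)=e^{d/2}n^{-\delta|z|^2}$. The *window*
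$$V(v,t)=\{y:\psi(y-v)\ge n^{-t}\}$$
is a ball of volume at most $n^t$.

Since $d=O(\ln n)$, Chebyshev's inequality gives the following. If $v$ is independent of $Z$ and $|v|=O(1)$, then with probability $1-o(1)$,
$$\langle v,Z\rangle=o(1)\qquad\text{and}\qquad\psi(v+Z)=n^{-\delta|v|^2\pm o(1)}.\tag{2}$$

Let $X=(P,Q)$ have law $\pi$. A *slot* $s$ has a weight $a_s\in\{0,\tau,2\tau,\dots,a_{\max}\}$, an independent copy $Z_s$ of $Z$, and an observation
$$Y_s=a_sP+Q+Z_s .$$
Here $a_{\max}$ is the first multiple of $\tau$ above $6b\sqrt{\rho_q/\rho_u}/(c_0-1)$. Put $U=V(0,C\delta)$, where $C=(a_{\max}+1)^2b^2+1$. A *sample* consists of $X$ and all the noises, or equivalently of $X$ and all the observations. For a set $S$ of slots, write $Y_S=(Y_s)_{s\in S}$.

The ordered set $I$ of slots begins with *spare* slots: $L$ of each positive weight and $K+L$ of weight zero. They are followed by a set $M$ of $m\le K$ *main* slots of positive weight. A set of slots is *small* if it has at most $m+L$ elements, and *full* if it has exactly $m+L$.

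#### 4.1.2 Labels and Schemes

Merging pointers are described by a finite sequence of integer-valued *labels*. Each label has two small sets of slots, its *source* and its *home*. Its value is a function of the observations in its source and of the earlier labels whose homes lie in that source. The *key* of a small set $S$ is
$$W_S=(Y_S,\ \text{all labels with home contained in }S).$$

**DEFINITION 4 (Scheme).** *A scheme with exponents $(A,N,H)$ consists of slots, labels, and a large event $E$ on which the following hold.*

- **(C1)** *For every slot $s$, $\psi(Z_s)=n^{\pm o(1)}$ and $Y_s\in U$.*
- **(C2)** *A label with home $S$ is a function of $(X,Y_S)$. For every full $T\supseteq S$, it is also a function of $(P,Y_T)$.*
- **(C3)** *For every full $T$, $Y_T$ lies in a set of volume at most $n^{A+o(1)}$ determined by $P$.*
- **(C4)** *Each $Y_s$ lies in a window $V(\lambda_sQ+v_s,\ t_s+o(1))$. Here $\lambda_s$ and $t_s\ge0$ are constants with $\sum_s t_s\le N$. The vector $v_s$ is a function of a part of one key, and this part is computed from slots before $s$.*
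- **(C5)** *$P$ lies in a list of at most $n^{H+o(1)}$ points determined by $W_M$.*

*The scheme is affordable if $A\le\rho_u+\varepsilon_0/2$ and $N\le\rho_q+\varepsilon_0/2$.*

The slots, weights, sources, homes and exponents do not depend on $n$. The functions and the event may depend on $n$. A *refinement* of a scheme is a scheme obtained by passing to a subsequence, shrinking $E$ and appending labels.

### 4.2 Label Selection

#### 4.2.1 Exchanging Noise between Slots

For a permutation $\theta$ of $I$ and fixed vectors $\xi_s$, the *transformed sample* has the same $X$ and has noise $Z_{\theta(s)}+\xi_s$ in slot $s$. Its observations are
$$Y'_s=Y_{\theta(s)}+(a_s-a_{\theta(s)})P+\xi_s.\tag{3}$$

**LEMMA 3.** *Let $E$ be a large event on which (C1) holds, and let $\theta$ fix every slot of $S$. There are vectors $\xi_s$, zero for $s\in S$, such that the event that both the sample and its transform lie in $E$ is large.*

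PROOF. Fix $(X,Z_S)$ and rescale the remaining noise to a standard Gaussian vector $z$ of dimension $d'$. Let $G$ be the corresponding section of $E$, and let $G'$ be its preimage under the permutation. They have the same measure $\mu$. By (C1), both $d'$ and $|z|^2$, for $z\in G$, are at most a fixed multiple of $\ln n$.

Take $z'$ as in Lemma 1 and put $v=2\beta-\beta^2\ge\beta$. Given $z$, the difference $\xi=z'-z$ is Gaussian with mean $-\beta z$ and coordinate variance $v$. We have
$$|\xi+\beta z|^2\ge\frac{|\xi|^2}{1+\sqrt\beta}-\beta^{3/2}|z|^2.$$
So the density of $\xi$ is at most $\exp(\sqrt\beta(d'+|z|^2)/2)$ times that of a centered Gaussian $\xi^*$ with coordinate variance $(1+\sqrt\beta)v$. If $\beta\to0$, this factor is $n^{o(1)}$ on $G$. With $\xi^*$ independent of the sample, Lemma 1 gives
$$\Pr[z\in G,\ z+\xi^*\in G']\ge n^{-o(1)}\mu^{2/\beta}.$$
By Jensen's inequality, the average over $(X,Z_S)$ is at least $n^{-o(1)}\Pr[E]^{2/\beta}$. This is $n^{-o(1)}$ if $\beta\to0$ slowly enough. Fix a value of $\xi^*$ that attains the average. □

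**LEMMA 4.**

*(a) In a scheme, let $S\subseteq S'$ be small. Suppose that an integer-valued function $g$ of $W_{S'}$ is a function of $(X,Y_S)$ on a large event $E'\subseteq E$. Then some refinement, with event inside $E'$, has $g$ as a label with home $S$.*

*(b) If (C1) holds on a large event, and (C3) holds there for one full set, then (C3) holds for all full sets on a large sub-event.*

PROOF. (a) Give $g$ the source $S'$. Only the second part of (C2) needs proof. It holds for any full $T'\supseteq S'$, since $W_{S'}$ is a function of $(P,Y_{T'})$ on $E$.

Given a full $T\supseteq S$, choose $\theta$ that fixes $S$ pointwise and maps $T'$ onto $T$. Shrink the event by Lemma 3. The sample and its transform have the same $(X,Y_S)$, so they have the same $g$. That value is a function of $(P,Y'_{T'})$, and hence of $(P,Y_T)$ by (3). Repeat this for each of the finitely many $T$.

(b) Use the same argument with $S=\emptyset$. For fixed $P$, the map (3) preserves volume. □

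#### 4.2.2 Saturation

A scheme has *spread* $r$ at a small set $S$ if $|P-u_S|^2\le r$ on $E$ for some *center* $u_S$ that is a function of $W_S$. By projection we may assume $|u_S|\le b$. Spread $b^2$ is always available, and refinements preserve spreads.

Start from any valid constant spreads $r_S$. Whenever a refinement has spread $r_S-\eta$ at some small $S$, pass to it and lower $r_S$ by $\eta$. This stops after finitely many steps. We call the result *saturated*. Its refinements are saturated too, with the same spreads and centers.

**LEMMA 5.** *In a saturated scheme, let $S$ be small.*

*(a) Let $(P,W_S)$ have its law conditional on a large event $E'\subseteq E$. If a random vector $v$ is conditionally independent of $P$ given $W_S$, then $|\langle P-u_S,v\rangle|\le\tau^2|v|$ outside a negligible event.*

*(b) If a permutation $\theta$ preserves weights, then $r_{\theta(S)}\le r_S+\eta$.*

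PROOF. (a) Represent $v$ as a function of $W_S$ and an independent seed. If the claim fails, we can pass to a subsequence and fix the seed and a sign so that $\langle P-u_S,v/|v|\rangle>\tau^2$ on a large sub-event of $E'$. On this event, the center $u_S+\tau^2v/|v|$ gives spread $r_S-2\eta+\eta$. This contradicts saturation.

(b) Shrink $E$ by Lemma 3. Now $Y'_s=Y_{\theta(s)}+\xi_s$. Append a copy of every label, evaluated on $Y'$, with its source and home mapped by $\theta$. The copies satisfy (C2) because the transformed sample lies in the old event. The copied center gives spread $r_S$ at $\theta(S)$, and saturation gives the claim. □

By saturation, the part of $E$ on which $|P-u_S|^2\le r_S-\eta$ is negligible. For $S\subseteq S'$, apply Lemma 5(a) at $S'$ with $v=u_{S'}-u_S$, and expand $|P-u_S|^2$ around $u_{S'}$. After discarding negligible events, pigeonholing and passing to a subsequence, we may assume that throughout $E$, for all small $S\subseteq S'$,
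$$r_S-\eta\le|P-u_S|^2\le r_S,\qquad \big||Q-u_S|^2-D_S^2\big|\le\eta,\qquad |u_{S'}-u_S|^2\le r_S-r_{S'}+O(\tau^2).\tag{4}$$
Here the $D_S\in[0,2b]$ are constants. From now on, saturation includes (4). Define
$$\Delta_S=\sqrt{r_S+D_S^2}.$$
As we shall see, this is the distance from $Q$ to a typical member of the bucket with key $W_S$.

### 4.3 Query Processing

#### 4.3.1 Enumerating Keys

For each slot, draw an independent Poisson process on $U$ with unit intensity with respect to volume. Its points are the slot's *codewords*. A *coded sample* is a sample in $E$ whose observations are all codewords. We store tables of the label functions and of the vectors $v_s$, restricted to arguments that arise from coded samples. Label values are renumbered to fit in a word.

A query $q$ goes through the slots in order. It extends each partial tuple by every codeword in the window of (C4), and abandons a tuple if a table lookup fails. In this way it finds the keys of every coded sample with $Q=q$.

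**LEMMA 6.** *For any scheme:*

*(a) The expected size of these structures is at most $n^{1+A+O(\tau)}$. The same bound holds, for each small $S$, for the expected number of pairs $(P,W_S)$ arising from coded samples.*

*(b) For each query, the expected enumeration time is at most $n^{N+O(\tau)}$.*

*(c) If $E'\subseteq E$ is large, then with probability $n^{-o(1)}$ over $X\sim\pi$ and the codewords, some coded sample in $E'$ has pair $X$.*

PROOF. The expected number of tuples of codewords in a set is at most its volume.

(a) By (C2), each table argument and each pair $(P,W_S)$ is determined by $(P,Y_T)$ for a suitable full $T$. Apply (C3).

(b) By (C4) and Fubini's theorem, the partial tuples of each length that pass the window tests form a set of volume at most $n^{N+o(1)}$. Testing the codewords of the next slot takes expected time $n^{C\delta+o(1)}$ per tuple.

(c) Let $\psi_0=n^{o(1)}$, with $\psi_0\ge1$, be an upper bound in (C1). Given $X$, mark each codeword $y$ of slot $s$ with probability $\psi(y-a_sP-Q)/\psi_0$ if this is at most $1$, and otherwise leave it unmarked. The marked codewords form a Poisson process of total intensity at most $1$. So the probability that exactly one codeword is marked in each slot, and that the resulting sample is in $E'$, is at least $(e\psi_0)^{-|I|}\Pr[E']$. □

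We discard the structure, or stop the enumeration, if a bound in (a) or (b) is exceeded by a factor $n^\tau$. By Markov's inequality this has negligible probability, so (c) is unaffected.

**LEMMA 7.** *No affordable scheme has $H\le\tau$.*

PROOF. Store each pair $(P,W_M)$ arising from a coded sample as an entry $P$ of the bucket $W_M$. By (C5), buckets have size at most $n^{\tau+o(1)}$. Read all enumerated buckets and output the entries within distance $c$. By Lemma 6, some choice of codewords gives a partial index with slack $\varepsilon_0$ that serves mass $n^{-o(1)}$. This contradicts $(*)$. □

#### 4.3.2 Cost Analysis with Witnesses

Let $S\subseteq S'$ be small, and let $E_1\subseteq E$ be large. The *walk on $E_1$* is defined as follows, with all laws conditional on $E_1$. Draw a sample, and let $X_0$ be its pair and $w_0$ its key $W_{S'}$. Keep $Y_S$ fixed, and alternately draw
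$$X_{t+1}\sim\operatorname{law}(X\mid W_{S'}=w_t),\qquad w_{t+1}\sim\operatorname{law}(W_{S'}\mid X=X_{t+1},\,Y_S).$$
Both $(X_t,w_t)$ and $(X_{t+1},w_t)$ have the law of $(X,W_{S'})$. Given $Y_S$, the chain $(X_t)$ is stationary and reversible. By (C2), the key $W_S$ is constant along the walk. Write $P_t$ for the data point of $X_t$. The letter $Q$ always denotes the query of $X_0$.

**LEMMA 8 (Witnesses).** *In an affordable scheme, let $S\subseteq S'$ be small with $|S|\ge m-1$, and let $E_0\subseteq E$ be large. There is a large $E_1\subseteq E_0$ such that, for the walk on $E_1$ and every choice of $t=t(n)\ge1$, the following event is negligible:*
$$|P_t-Q|\le c,\quad\text{and either }|P_t-Q|\ge1\text{ or all weights in }S\text{ are zero}.\tag{5}$$

PROOF. *Choice of $E_1$.* We make three restrictions.

First, keep the samples of $E_0$ with $\Pr[E_0\mid X,Y_{S'}]\ge\Pr[E_0]/2$. This retains at least half of $E_0$. We claim that each value of $(P,Y_{S'})$ now occurs with at most $n^{O(\tau)}$ keys $W_{S'}$. Take a full $T\supseteq S'$. For fixed $(P,Y_{S'})$, the function in (C2) divides $U^{T\setminus S'}$ into disjoint cells, one for each key. If a key occurs, it is the key on the entire section of $E_0$ at the corresponding $(X,Y_{S'})$, again by (C2). That section has probability $n^{-o(1)}$, so by (C1) the cell has volume at least $n^{-o(1)}$. The total volume is at most $n^{C\delta(L+1)}=n^{O(\tau)}$, which proves the claim.

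Second, put
$$f_s(x,y)=(a_s^2+a_s)|x|^2-2a_s\langle x,y\rangle .$$
For data points $x$ and $y\in U$, this is bounded independently of $n$. Restrict the event so that, for each $s\in S$, $f_s(P,Y_s)$ lies in one fixed interval of length $1/\ln n$.

Third, let $\varphi(x,w)$ be the unnormalized density of $(P,W_{S'})$ on the remaining event. We use volume for observations and counting measure for points and labels. By (C1), $\varphi\le n^{o(1)}$. Its support has polynomial measure, so values below a sufficiently small inverse polynomial carry negligible mass. Hence, for some $F$, the sub-event $F\le\varphi(P,W_{S'})<2F$ is large. Call it $E_1$, and set $\varphi$ to zero outside this range.

Summing over labels and integrating over $Y_{S'\setminus S}$ gives
$$\text{the unnormalized density of }(P,Y_S)\text{ on }E_1\text{ is at most }Fn^{O(\tau)}.\tag{6}$$

Suppose now that (5) is large along a subsequence. We construct a partial index.

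*Buckets and witnesses.* The bucket of $w$ contains every $x$ for which $(x,w)$ arises as $(P,W_{S'})$ from a coded sample in $E_1$. It has at most $\varphi(w)/F$ entries, where $\varphi(w)=\sum_x\varphi(x,w)$.

Let $\kappa(\cdot\mid w)$ be the law of $P_t$ given $w_0=w$, with the outcome replaced by a blank if $\Pr[E_1\mid X=X_1,Y_S]<n^{-\tau}$. The overall probability of a blank is at most $n^{-\tau}/\Pr[E_1]$, which is negligible. Attach to each entry of bucket $w$ its own $\lceil n^\tau\rceil$ independent *witnesses* drawn from $\kappa(\cdot\mid w)$.

Given $(X_1,Y_S)$, the variables $w_0$ and $P_t$ are independent. If there is no blank, then by (C1) the observations of $w_0$ in $S'\setminus S$ have conditional density at most $n^{\tau+o(1)}$. Also, $(P_t,Y_S)$ has the law of $(P,Y_S)$. Thus (6) implies, for every $x$ and almost every $y=(y_s)_{s\in S'}$,
$$\sum_{w\text{ with observations }y}\frac{\varphi(w)}F\,\kappa(x\mid w)\le n^{O(\tau)}.$$
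Apply a Chernoff bound and a union bound over the polynomially many points and tuples of codewords. Outside a negligible event, every point occurs at most $n^{O(\tau)}$ times as a witness under each tuple $y$.

A witness $x$ under $y$ *pays* for a query $q$ if
$$|x-q|\le c\qquad\text{and}\qquad y_s\in V(a_sx+q,\ \tau/|I|)\ \text{ for all }s\in S .$$

> **Algorithm 2: QUERY**
> 1. Enumerate the keys $W_{S'}$ as in Section 4.3.1, and remove duplicates.
> 2. Read each of their buckets entry by entry. Output those entries and witnesses that lie within distance $c$ of $q$.
> 3. Leave a bucket after the first entry none of whose witnesses pays.

*Cost.* Outside a negligible event, each of the polynomially many windows $V(a_sx+q,\tau/|I|)$ contains at most $2n^{\tau/|I|}$ codewords of slot $s$, and each slot has at most $2n^{C\delta}$ codewords. Since $|S'\setminus S|\le L+1$, a given $x$ can pay for a given $q$ under only $n^{O(\tau)}$ tuples. It therefore pays at most $n^{O(\tau)}$ times in total.

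Every entry read, except the last one read in each bucket, has a paying witness, and this witness is output. So while $j$ distinct points have been output, the time spent is at most $n^{O(\tau)}(n^N+j)$. The space is at most $n^{1+A+O(\tau)}$.

*Success.* We have the identity
$$|y-a_sx-q|^2=|y-q|^2+a_s|q|^2+f_s(x,y)-a_s|x-q|^2 .$$
Since $(P_t,Y_S)$ has the law of $(P,Y_S)$, the second restriction applies to $P_t$ as well as $P_0$. Under (5), $a_s|P_t-Q|^2\ge a_s|P_0-Q|^2$ for all $s\in S$. Therefore
$$|Y_s-a_sP_t-Q|^2\le|Z_s|^2+1/\ln n,$$
and $P_t$ pays for $Q$ by (C1).

Consequently, on a large event $E'\subseteq E_1$, the law $\kappa(\cdot\mid W_{S'})$ gives mass $n^{-o(1)}$ to points that pay for $Q$. By Lemma 6(c), with probability $n^{-o(1)}$ the pair $X$ has a coded sample in $E'$. Every entry of its bucket then has a paying witness, except with probability at most $n\exp(-n^{\tau-o(1)})$. The whole bucket is read, and $P$ is output.

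Use the empty index if one of the size bounds above fails. Fixing the randomness by averaging gives a partial index with slack $\varepsilon_0$ that serves mass $n^{-o(1)}$. This contradicts $(*)$. □

### 4.4 Ruling Out Close Buckets

In this subsection the scheme is affordable and saturated, and all keys belong to small sets of at least $m-1$ slots. Put $c_1=1+c-c_0$, so that
$$1<c_1<\tfrac{1+c}2<c_0<c.$$
Call $S$ *close* if $\Delta_S\le c_1$, and *far* if $\Delta_S\ge c_0$.

In any walk, $P_{t+1}$ is conditionally independent of $Q$ given $w_t$. By Lemma 5(a) and (4), outside a negligible event,
$$|P_{t+1}-Q|^2=r_{S'}+|u_{S'}(w_t)-Q|^2\pm O(\tau^2).\tag{7}$$
This applies to every choice of $t=t(n)$, including the worst one. So it holds simultaneously for all $t\le\lceil\ln^2n\rceil$, outside a negligible event.

**LEMMA 9.** *Every such set $S$ is close or far. If all its weights are zero, it is far.*

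PROOF. Apply Lemma 8 with $S'=S$, $E_0=E$ and $t=1$. By (7) and (4), $|P_1-Q|=\Delta_S\pm O(\tau)$ with probability $1-o(1)$. If either assertion failed, (5) would have probability $1-o(1)$. □

**LEMMA 10 (Crossing).** *Let $S\subseteq S'$. Suppose that, on a large event $E_0\subseteq E$, the center $u_{S'}$ is within $O(\tau)$ of a function of $(X,Y_S)$. Then $S$ and $S'$ are both close or both far.*

PROOF. Take $E_1\subseteq E_0$ from Lemma 8 and run the walk on it. Put $d_t=|P_t-Q|$ and $t_{\max}=\lceil\ln^2n\rceil$.

*The walk takes small steps.* The centers $u_{S'}(w_{t-1})$ and $u_{S'}(w_t)$ are both within $O(\tau)$ of the same function of $(X_t,Y_S)$. By (7), with probability $1-o(1)$,
$$d_1=\Delta_{S'}\pm O(\tau),\qquad |d_{t+1}-d_t|=O(\tau)\quad(1\le t<t_{\max}).\tag{8}$$

*The walk supplies a label.* Let $e_t$ be the Shannon entropy of $X_t$ given $(X_0,Y_S)$. Since $0\le e_t\le(b+1)\ln n$, some $t<t_{\max}$ has $e_{t+1}-e_t\le O(1/\ln n)$.

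The entropy of $X_{t+1}$ given $(X_0,w_0)$ is at least its entropy given $(X_0,w_0,X_1)$, which equals $e_t$ by the Markov property. So the mutual information between $X_{t+1}$ and $w_0$, given $(X_0,Y_S)$, is $o(1)$. By Pinsker's inequality, the laws
$$\nu=\operatorname{law}(X_{t+1}\mid w_0),\qquad \tilde\nu=\operatorname{law}(X_{t+1}\mid X_0,Y_S)$$
have expected total variation distance $o(1)$.

Let $g=\Gamma(\nu)$ and $\tilde g=\Gamma(\tilde\nu)$, with $\Gamma$ from Lemma 2 independent of the sample. They agree with probability $1-o(1)$. For fixed $\Gamma$, $g$ is a function of $W_{S'}$ and $\tilde g$ is a function of $(X,Y_S)$. For random $\Gamma$, the triple $(X_0,Y_S,\tilde g)$ has the law of $(X_0,Y_S,X_{t+1})$.

*Saturation controls the endpoint.* By reversibility we can define
$$v(y,x)=\mathbb E[P_0\mid Y_S=y,\,X_{t+1}=x]=\mathbb E[P_{t+1}\mid Y_S=y,\,X_0=x].$$
We claim that the probability of $|P_0-v(Y_S,X_{t+1})|^2\le r_S-\eta$ tends to zero. Otherwise we can pass to a subsequence and fix $\Gamma$ so that $g=\tilde g$ and $|P-v(Y_S,g)|^2\le r_S-\eta$ on a large event. Lemma 4(a) then makes $g$ a label with home $S$. This gives spread $r_S-\eta$ at $S$, contradicting saturation.

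The center $u_S$ is constant along the walk, and is a function of $(Y_S,X_{t+1})$. Hence
$$r_S\ge\mathbb E|P_0-u_S|^2=\mathbb E|P_0-v(Y_S,X_{t+1})|^2+\mathbb E|v(Y_S,X_{t+1})-u_S|^2 .$$
The first term on the right is at least $r_S-\eta-o(1)$. By stationarity, $\mathbb E|v(Y_S,X_0)-u_S|^2\le\eta+o(1)$. Now (4) and the Cauchy–Schwarz inequality give
$$\mathbb E\,d_{t+1}^2=\mathbb E|P_{t+1}-u_S|^2+\mathbb E|Q-u_S|^2-2\,\mathbb E\langle v(Y_S,X_0)-u_S,\,Q-u_S\rangle=\Delta_S^2\pm O(\tau^2).$$

*The walk would cross the annulus.* Suppose that one of $S,S'$ is close and the other is far. Since $0\le d_{t+1}\le2b$, with probability $\Omega(1)$ the value $d_{t+1}$ lies on the same side of $(1+c)/2$ as $\Delta_S$. By (8), the walk starts on the other side and takes steps of size $O(\tau)$. So for some $i\le t_{\max}$, we have $1\le d_i\le c$ with probability $\Omega(1/t_{\max})$. This contradicts Lemma 8. □

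**LEMMA 11.** *The main set $M$ is far.*

PROOF. If $m=0$, use Lemma 9. Otherwise, pass from $M$ to a set of $m$ zero-weight slots by alternately removing a main slot and adding a zero-weight slot. The last set is far by Lemma 9. It suffices to show that $S$ and $S\cup\{s\}$ are both close or both far, for each consecutive pair on this path. Here $|S|=m-1$.

Using spare slots, choose sets
$$\{s\}=J_0\subset J_1\subset\dots\subset J_h,\qquad |J_i|=2^i,$$
disjoint from $S$ and consisting of slots of weight $a_s$. The set $S\cup J_h$ is small. By telescoping, some $i<h$ satisfies
$$r_{S\cup J_i}-r_{S\cup J_{i+1}}\le b^2/h=O(\tau^2).$$
Put $J=J_i$ and $J'=J_{i+1}\setminus J_i$. By Lemma 5(b), also $r_{S\cup J'}-r_{S\cup J_{i+1}}\le O(\tau^2)$. Two applications of (4) give
$$|u_{S\cup J}-u_{S\cup J'}|=O(\tau)\quad\text{on }E.$$

Modify the sample by resampling $Z_{J'}$. By the Cauchy–Schwarz inequality, the original and the modified sample both lie in $E$ with probability at least $\Pr[E]^2$. Fix the new value of $Z_{J'}$ so that this event, $E_0$, is large.

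On $E_0$, (C2) shows that $u_{S\cup J}$ is the same for both samples. It also shows that $u_{S\cup J'}$ of the modified sample is a function of $(X,Y_S)$. Thus $u_{S\cup J}$ is within $O(\tau)$ of a function of $(X,Y_S)$. Lemma 10 now applies both to $S\subseteq S\cup J$ and to $S\cup\{s\}\subseteq S\cup J$. □

### 4.5 Shrinking Far Buckets

**LEMMA 12.** *An affordable saturated scheme with $m<K$ can be extended to a saturated scheme with one more main slot, in which the spread at the main set has not increased. For some $\gamma=\Theta(\delta)$,*
$$A'\le A+\rho_u\gamma+O(\tau\delta),\qquad N'\le N+\rho_q\gamma+O(\tau\delta).$$
*Moreover, either that spread has fallen by more than $\tau^2$ and $H'=H$, or $H'\le H-\gamma+O(\tau\delta)$.*

PROOF. Write $u=u_M$, $R=\sqrt{r_M}$ and $D=D_M$. Lemma 11 gives $R^2+D^2\ge c_0^2$, and the triangle inequality gives $|R-D|\le1+O(\tau^2)$. Hence $R,D\ge(c_0-1)/3$. On $E$,
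$$\langle P-u,Q-u\rangle\ge\tfrac12(R^2+D^2-1)-\eta\ge\alpha RD-\eta .$$
Define
$$\hat P=u+\alpha\tfrac RD(Q-u),\qquad \hat Q=u+\alpha\tfrac DR(P-u).$$
Expanding the squares gives
$$|P-\hat P|^2\le(1-\alpha^2)R^2+O(\eta),\qquad |Q-\hat Q|^2\le(1-\alpha^2)D^2+O(\eta).$$

Add a main slot $s$ whose weight $a$ is $\sqrt{\rho_q/\rho_u}\,D/R$, rounded up to a multiple of $\tau$. Put
$$\gamma=\delta(1-\alpha^2)D^2/\rho_u .$$
The new noise is independent of the old sample. Shrink $E$ so that (2) holds for $Z_s$ with each of
$$v=0,\quad aP+Q,\quad P-u,\quad a(P-\hat P),\quad Q-\hat Q.$$
This gives (C1). Condition (C2) persists, because a new full set containing the home of an old label contains an old full set containing that home.

*Query cost.* We have $Y_s\in V(a\hat P+Q,\ \rho_q\gamma+O(\tau\delta))$. This window has the form required by (C4).

*Storage cost.* We have $Y_s\in V(aP+\hat Q,\ \rho_u\gamma+O(\tau\delta))$. For an old full set $T\supseteq M$, the center of this window is a function of $(P,Y_T)$. So (C3) holds for $T\cup\{s\}$ with the stated $A'$, and Lemma 4(b) extends it to all full sets.

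*Bucket size.* The old list $\mathcal L(W_M)$ still satisfies (C5). Saturate the new scheme, starting from spread $R^2$ at $M'=M\cup\{s\}$. Suppose that this spread falls by at most $\tau^2$. Lemma 5(a), applied as in (4), shows that the new center $u'$ satisfies $|u'-u|=O(\tau)$ outside a negligible event.

Draw a sample from the new event. Then independently draw $P'$ from the law of $P$ on that event given $W_{M'}$. The point $P$ satisfies
$$x\in\mathcal L(W_M),\qquad |x-u|\le R,\qquad \langle Y_s-(a+1)u,\ x-u\rangle\ge R(aR+\alpha D)-O(\tau).$$
These conditions involve only $x$ and $W_{M'}$, so $P'$ satisfies them too. Write $Y_s-(a+1)u=v+Z_s$, where $v=a(P-u)+(Q-u)$. By Lemma 5(a) and $|u'-u|=O(\tau)$, we have $\langle v,P'-u\rangle=O(\tau)$ with probability $1-o(1)$. In that case $P'$ belongs to
$$\mathcal L^*=\{x\in\mathcal L(W_M):\ |x-u|\le R,\ \ \langle Z_s,x-u\rangle\ge R(aR+\alpha D)-O(\tau)\}.$$

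Before conditioning, $Z_s$ is independent of the old list and of $u$. The Gaussian tail bound and (1) give
$$\mathbb E|\mathcal L^*|\le n^{H-\delta(aR+\alpha D)^2+O(\tau\delta)}\le n^{H-\gamma+O(\tau\delta)} .$$
By Markov's inequality, $|\mathcal L^*|\le n^{H'}$ outside a negligible event, for some $H'=H-\gamma+O(\tau\delta)$.

Given $W_{M'}$, the point $P'$ is independent of $\mathcal L^*$. Hence the $\lfloor n^{H'}\rfloor$ most likely values of $P$ given $W_{M'}$ have average conditional mass $1-o(1)$. Take them as the new list and shrink the event accordingly. □

**PROOF OF THEOREM 1.** Begin with the spare slots only, no labels, and the list of all data points. Use the window $U$ for slots of positive weight and $V(Q,o(1))$ for slots of weight zero. By (2), this is a scheme with $H=1$ and $A,N=O(\delta L/\tau)=O(\tau)$. Saturate it, and apply Lemma 12 repeatedly while $H>\tau$.

At most $b^2/\tau^2$ steps lower the spread at the main set by more than $\tau^2$. Their values of $\gamma$ sum to $O(\delta/\tau^2)=O(\tau)$. Every other step lowers $H$ by at least $(1-O(\tau))\gamma$. So the sum of all values of $\gamma$ never exceeds $1+O(\tau)$.

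It follows that there are $O(1/\delta)<K$ steps, and that $A\le\rho_u+O(\tau)$ and $N\le\rho_q+O(\tau)$ throughout. Every scheme encountered is therefore affordable. The last one has $H\le\tau$, which contradicts Lemma 7. □

## 5. RADIUS SEARCH AND k-NN SEARCH

We now return to arbitrary datasets and queries. Fix $p\in[1,2]$, $c>1$, $\varepsilon>0$, and exponents $\rho_q,\rho_u$ feasible for $(c,p)$. Distances between the original points are measured in $\ell_p$, and constants may depend on all of these parameters.

**THEOREM 3 (Additive-Time Radius Search).** *For every set of $n$ points in $\mathbb R^d$ and every $r>0$, there is a randomized index of $O(n^{1+\rho_u+\varepsilon}+d\log n)$ words with the following properties. For each fixed query $q$, with probability at least $1-n^{-2}$, it reports every point of $B(q,r)$ and no point outside $B(q,cr)$. At any moment when $j$ points have been reported, including termination, the time spent is*
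$$O\big(d\log n+n^\varepsilon(n^{\rho_q}+j)\big).$$

PROOF. Scale so that $r=1$. Choose $c'\in(1,c^{p/2})$ such that $\rho_q+\varepsilon/2$ and $\rho_u+\varepsilon/2$ are feasible for $(c',2)$. Choose $\beta>0$ with $(c^{p/2}-\beta)/(1+\beta)>c'$.

We use random Fourier features [18, 12]. Let $g_1,\dots,g_l\in\mathbb R^d$ have independent $p$-stable coordinates with characteristic function $\exp(-|t|^p/(2b_0^2))$, and set
$$\Phi(x)=\frac{b_0}{\sqrt l}\big(\cos\langle g_i,x\rangle,\ \sin\langle g_i,x\rangle\big)_{i\le l}.$$
Then $|\Phi(x)|=b_0$. Also, $|\Phi(x)-\Phi(q)|^2$ is an average of $l$ independent variables in $[0,4b_0^2]$ with mean
$$2b_0^2\big(1-\exp(-\|x-q\|_p^p/(2b_0^2))\big).$$
This mean is at most $1$ for $x\in B(q,1)$, and at least $c^p-c^{2p}/(4b_0^2)$ for $x\notin B(q,c)$.

Take $b_0$ to be a large constant and $l$ a large constant multiple of $\ln n$. Round the images to a grid of mesh $\beta/(10\sqrt l)$. By Hoeffding's inequality, with probability at least $1-n^{-2}$, all points of $B(q,1)$ are mapped within distance $1+\beta$ of the image of $q$, and all points outside $B(q,c)$ are mapped to distance at least $c^{p/2}-\beta$.

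Comparing volumes shows that there are $2^{O(l)}=n^{O(1)}$ possible rounded images. After division by $1+\beta$, they form the query set of a bounded instance. Apply Theorem 2 with $c'$, the increased exponents and $\varepsilon/2$. Storing and evaluating $\Phi$ costs $O(d\log n)$. □

Let $r_j(q)$ denote the $j$th smallest distance from $q$ to the dataset.

**THEOREM 4 (One Index for All k).** *Let $0<r_{\min}\le r_{\max}$ and $\Lambda=1+\ln(r_{\max}/r_{\min})$. Every set of $n$ points in $\mathbb R^d$ has a randomized index of size $O(nd+\Lambda(n^{1+\rho_u+\varepsilon}+d\log n))$ such that, for each fixed $q$, the following hold with probability $1-O(\Lambda/n^2)$.*

*(a) The index lists distinct points $x_1,x_2,\dots$. For every $j$ with $r_j(q)\in[r_{\min},r_{\max}]$, we have $\|x_j-q\|_p\le c\,r_j(q)$, and $x_j$ is output within time*
$$O\big(\Lambda(d\log n+n^\varepsilon(n^{\rho_q}+j))\big).$$

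*(b) For every $k$ with $r_k(q)\in[r_{\min},r_{\max}]$, it finds the exact $k$ nearest neighbors in time*
$$O\big(\Lambda\,d\,n^\varepsilon(n^{\rho_q}+|B(q,c\,r_k(q))|)\big).$$

PROOF. Increase both exponents by $\varepsilon/3$, and choose $c''\in(1,c)$ for which they are feasible. Build the index of Theorem 3, with $c''$ and $\varepsilon/3$, for each radius $r_{\min}(c/c'')^i$, up to the first that is at least $r_{\max}$. There are $O(\Lambda)$ radii. Query them in increasing order and suppress repeated outputs.

The first radius $r\ge r_j(q)$ satisfies $c''r\le c\,r_j(q)$. By the end of its search, at least $j$ points have been output, and all outputs lie within distance $c''r$. Summing the time bounds up to the $j$th distinct output proves (a).

For (b), compute the true distances of the outputs. Stop after the first radius $r$ for which at least $k$ outputs lie within distance $r$. This is the first radius that is at least $r_k(q)$. The outputs then contain the $k$ nearest neighbors and lie in $B(q,c\,r_k(q))$. □

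## 6. RELATED WORK

LSH [14] attains the Euclidean exponent $1/c^2$ [2]. Data-dependent hashing improves this to $1/(2c^2-1)$ [5] and gives the trade-off of Definition 1 [3]. These results return one point, and they have efficient preprocessing. Stopping our query at its first output solves the same problem, so an improvement of our exponents would improve that trade-off as well.

Reporting with a cost that depends on a slightly enlarged ball was studied by Arthur and Oudot [6]. Ahle, Aumüller and Pagh [1] give the bound $O(k(n/k)^\rho)$. They also use multi-probing to come close to additive time for many data-independent families, with exponents determined by those families. Aumüller, Christiani, Pagh and Silvestri [7] observe that repetitions disappear at the linear-space end of the trade-off, and raise the possibility of a better exponent with more space. Theorem 3 provides this along the whole curve. The recent comparison by Kalavas and Psarros [16, Table 1] lists both the linear-space bound and $k(n/k)^\rho$. An overhead of about $k^{1-1/c^2}$ also appears in recent work on the more general problem of diverse neighbors [11].

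Selective Hashing [13] is our starting point. From it we take the principle that the data should decide where a point is stored, while the query consults every index. Several other ingredients also have precedents. Products of small codebooks are used in locality sensitive filtering [8, 12]. Moving a center when a cap is dense is the main device of [5, 3], and Lemma 12 is a version of their analysis. Building an index from solutions for individual distributions is in the spirit of [4]. Saturation is an energy increment argument of the kind used in regularity lemmas. Bounding the distance between two walk distributions by an entropy increment follows the entropy method for random walks [9]. The new steps are the transfer of labels between observations of different weights, the charging by witnesses, and the crossing argument that connects them.

## 7. CONCLUSION

For every fixed approximation factor in $\ell_p$, $1\le p\le2$, reporting $k$ near neighbors needs the same space as finding one by data-dependent hashing, and only $k$ additional time, up to factors $n^\varepsilon$. The same holds for approximate $k$-NN search over a prescribed range of distances, with a logarithmic overhead. The proof selects its labels by an extremal argument. Whether such an index can be built efficiently, or maintained under updates, remains open.
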